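# How accurate is the empirical characteristic function on a long interval?

Claude

*Autonomous unpublished manuscript*

## Introduction, results, and discussion

Consider independent random vectors $X_1,X_2,\dots$ in $\mathbf R^d$, each with distribution $F$ and characteristic function $C$. The dimension $d$ is fixed throughout. Put
$$C_n(t)=\frac1n\sum_{j=1}^n e^{i\langle t,X_j\rangle},\qquad \Delta_n(T)=\sup_{|t|\le T}|C_n(t)-C(t)|.$$

Feuerverger and Mureika [9] and Csörgő [4] gave polynomial growth conditions on $T_n$ under which $\Delta_n(T_n)\to0$. Csörgő and Totik [6] found the right scale. Their main theorem says that $\Delta_n(T_n)\to0$ almost surely, for every $F$, whenever $\log T_n=o(n)$. They also showed that if $C$ vanishes at infinity along a coordinate axis and $\limsup n^{-1}\log T_n>0$, then even convergence in probability fails.

Rates of convergence were obtained later by Csörgő [5] and Yukich [19], and the law of the iterated logarithm on a fixed interval was settled by Lacey [12]. The problem reappeared in the theory of random Fourier features [15, 17, 18]. The closest finite-sample result known to us is due to Sriperumbudur and Szabó [17]. For symmetric $F$ with finite second moment it bounds $\sqrt n\sup_{|t|\le T}|\operatorname{Re}C_n(t)-C(t)|$, with probability at least $1-\delta$, by
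$$32\sqrt{2d\log(2T+1)}+\sqrt{2\log(1/\delta)}$$
plus a term that stays bounded as $T\to\infty$.

For bounded $X_1$, a net and Hoeffding's inequality do better. Up to lower order factors they bound $P\{\sqrt n\Delta_n(T)\ge z\}$ by $T^de^{-z^2/2}$, which leads to the error $\sqrt{2d\log T/n}$. Neither factor looks wasteful: there may be about $T^d$ essentially different frequencies, and at a given frequency $e^{i\langle t,X_1\rangle}$ may be a random sign. One expects to save a factor $\sqrt2$ when the error is nearly rotation invariant at all but a few frequencies, as in Halász's sharpening [11] of the Salem–Zygmund theorem [16]. A general $F$ has no such property. Nevertheless, $T^d$ can always be replaced by its square root.

**Theorem 1.** *If $|X_1|\le R$ almost surely, then for all $n\ge1$, $T>0$ and $z\ge1$,*
$$P\{\sqrt n\,\Delta_n(T)\ge z\}\le 3z^{1/2}(2+2RTz)^{d/2}\exp\Big(-\frac{z^2}{2}+\frac{3z^3}{\sqrt n}\Big).$$

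This leads to a sharp quantitative form of the Csörgő–Totik theorem, with no assumption on $F$. For $n\ge3$ and $T\ge1$ write
$$b_n(T)=\sqrt{\frac{d\log T+2\log\log n}{n}}.$$

**Theorem 2.** *There is an absolute constant $A$ with the following property. For every $F$ and every $\eta>0$, almost surely for all large $n$,*
$$\Delta_n(T)\le(1+\eta)\,b_n(T)+A\,b_n(T)^2+A\,E\Delta_n(1)\qquad\text{simultaneously for all }T\ge1.$$

Given a sequence $T_n\ge1$, set
$$\gamma=\limsup_{n\to\infty}\frac{d\log T_n}{n}.$$
Since $E\Delta_n(1)\to0$ for every $F$, Theorem 2 gives, for every $F$,
$$\limsup_{n\to\infty}\Delta_n(T_n)\le\sqrt\gamma+A\gamma\quad\text{almost surely.}\tag{1}$$
The main theorem of [6] is the case $\gamma=0$. In that case we obtain more:
$$\limsup_{n\to\infty}\frac{\Delta_n(T_n)}{b_n(T_n)}\le1\quad\text{almost surely, provided that }E\Delta_n(1)=O(n^{-1/2}).\tag{2}$$
The proviso holds whenever $\sqrt n(C_n-C)$ converges weakly on the unit ball, because $\sqrt n\Delta_n(1)$ has variance at most $2$. In particular it holds if $E(\log^+|X_1|)^{1+\alpha}<\infty$ for some $\alpha>0$; see [4, 14].

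The coefficient of $\log\log n$ in (2) cannot be lowered. This is the classical law of the iterated logarithm, applied with $d=1$, $T_n=1$ and $F$ uniform on $\{0,\pi\}$. The next two theorems show that the coefficient of $\log T$ cannot be lowered either, even if $C_n$ is replaced by another estimator.

An *estimator* $\widehat C_n$ is a complex Borel function of $t$ and $X_1,\dots,X_n$. We write
$$\widehat\Delta_n(T)=\sup_{|t|\le T}|\widehat C_n(t)-C(t)|.$$
Let $\mathcal F$ be the class of all distributions on $[0,1]^d$. Let $r_n(T,\delta)$ be the infimum of those $r$ for which some estimator satisfies $P\{\widehat\Delta_n(T)\ge r\}\le\delta$ for all $F\in\mathcal F$. Let $r_n^*(T,\delta)$ be the same infimum when only $\widehat C_n=C_n$ is allowed.

**Theorem 3.** *If $T_n\to\infty$, $0<\delta_n\le1/3$ and $\log(T_n/\delta_n)=o(n)$, then*
$$r_n(T_n,\delta_n)\sim r_n^*(T_n,\delta_n)\sim\sqrt{\frac{d\log T_n+2\log(1/\delta_n)}{n}}.$$

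Thus $C_n$ is asymptotically minimax over $\mathcal F$, with the exact constant, throughout the Csörgő–Totik range. This is a counterpart of the theorem of Dvoretzky, Kiefer and Wolfowitz [8] on the empirical distribution function. In Theorem 3 the unfavourable distribution may change with $n$. In the next result it does not.

**Theorem 4.** *There is a positive function $\ell$ on $(0,\infty]$, with $\ell(\gamma)\sim\sqrt\gamma$ as $\gamma\downarrow0$, such that the following holds. For every sequence $T_n\to\infty$ and every sequence of estimators there are an $F\in\mathcal F$ and a subsequence $\{n_j\}$ for which, almost surely,*

(i) $\displaystyle\liminf_{j\to\infty}\sqrt{\frac{n_j}{d\log T_{n_j}}}\;\widehat\Delta_{n_j}(T_{n_j})\ge1$ *if $\gamma=0$;*

(ii) $\displaystyle\liminf_{j\to\infty}\widehat\Delta_{n_j}(T_{n_j})\ge\ell(\gamma)$ *if $\gamma>0$.*

Consequently, an estimator that is uniformly consistent on $|t|\le T_n$ for all distributions exists if and only if $\log T_n=o(n)$. The converse theorem of [6] concerns $C_n$ alone. Ours covers all estimators, with an $F$ that necessarily depends on the estimator. Moreover, by (1) and (ii), the smallest limiting error that can be guaranteed for all $F$ is $(1+o(1))\sqrt\gamma$ as $\gamma\downarrow0$, and $C_n$ achieves it.

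The upper bounds rest on estimating the mean of the *square root* of an exponential integral. After random phases have been inserted, the error at frequency $t$ becomes the sum of the values of a stationary process at $w+t$ and $w-t$, where $w$ is arbitrary. Averaging over $w$ makes these two points essentially independent, and the integral becomes a square. The substitution $(w+t,w-t)$ is the one used by Ginibre [10] for correlation inequalities. The phases are inserted by Lindeberg's replacement method, in the spirit of [3], with the third derivative controlled by the second as in [1]. The lower bounds use randomly weighted pairs of atoms. Theorem 4 then follows by a multiscale construction, a device familiar from impossibility results such as that of Devroye and Györfi [7].

We do not determine the exact worst-case value of the left side of (1) for a fixed $\gamma>0$. It lies between $\ell(\gamma)$ and $\sqrt\gamma+A\gamma$, and it would be interesting to know whether absolutely continuous distributions are extremal for all small $\gamma$.

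## Proofs

**Theorem 1.** For arbitrary $F$ and $R>0$, let
$$S_n^R(t)=\sum_{j=1}^n\Big(e^{i\langle t,X_j\rangle}\chi(|X_j|\le R)-E\,e^{i\langle t,X_j\rangle}\chi(|X_j|\le R)\Big),$$
where $\chi$ denotes an indicator. We prove the stronger inequality
$$P\Big\{\max_{k\le n}\sup_{|t|\le T}|S_k^R(t)|\ge z\sqrt n\Big\}\le 3z^{1/2}(2+2RTz)^{d/2}\exp\Big(-\frac{z^2}{2}+\frac{3z^3}{\sqrt n}\Big).\tag{3}$$
It is a consequence of the following statement, in which $F$ is again arbitrary and $\mathbf T=\mathbf R/2\pi\mathbf Z$.

**Proposition.** *Let $B\subset\mathbf R^d$ be a ball centred at the origin, let $\rho$ be the uniform probability measure on $B\times\mathbf T$, and let $a:\mathbf R^d\to[-1,1]$ be a Borel function. Put*
$$f_x(t,\theta)=a(x)\cos(\langle t,x\rangle+\theta),\qquad W=\sum_{j=1}^n(f_{X_j}-Ef_{X_j}).$$
*Then for $0<\mu\le1/6$,*
$$E\Big(\int e^{2\mu W}d\rho\Big)^{1/2}\le2^{d/2}\exp\Big(\frac{n\mu^2}{2}+3n\mu^3\Big).$$

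We first deduce (3). Put $\mu=z/\sqrt n$. We may assume that $\mu\le1/6$, since otherwise the right side of (3) exceeds $1$.

Let $\nu$ be the uniform probability measure on $\{|h|\le1/(Rz)\}\times[-1/z,1/z]$. For $|x|\le R$,
$$m(x):=\int\cos(\langle h,x\rangle+\vartheta)\,d\nu(h,\vartheta)\ge1-\frac12\Big(\frac1{(d+2)z^2}+\frac1{3z^2}\Big)\ge q:=1-\frac1{3z^2}.$$
Take $a(x)=q/m(x)$ for $|x|\le R$ and $a(x)=0$ otherwise. Since $\nu$ is symmetric,
$$\int W(t+h,\theta+\vartheta)\,d\nu(h,\vartheta)=q\operatorname{Re}\big(e^{i\theta}S_n^R(t)\big).$$
Let $B$ have radius $T+1/(Rz)$. For $|t|\le T$, the translate of $\nu$ by $(t,\theta)$ has density at most $V=\pi z(1+RTz)^d$ with respect to $\rho$. Jensen's inequality therefore gives
$$\exp\Big(2\mu q\sup_{|t|\le T}|S_n^R(t)|\Big)\le V\int e^{2\mu W}d\rho.$$
The suprema on the left form a submartingale in $n$. Take square roots and apply the Proposition and Doob's inequality. The probability in (3) is then at most
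$$(2^dV)^{1/2}\exp\Big(-\mu qz\sqrt n+\frac{n\mu^2}2+3n\mu^3\Big)=\sqrt\pi\,e^{1/3}z^{1/2}(2+2RTz)^{d/2}\exp\Big(-\frac{z^2}2+\frac{3z^3}{\sqrt n}\Big).$$
As $\sqrt\pi e^{1/3}<3$, this proves (3).

It remains to prove the Proposition. Write $\Psi(h)=(\int e^{2h}d\rho)^{1/2}$. Let $\varphi_1,\dots,\varphi_n$ be uniform on $\mathbf T$, independent of each other and of the sample. Put
$$\xi_j=\sqrt2\cos\varphi_j,\qquad W^*=\sum_{j=1}^n\xi_jf_{X_j}.$$
We shall show that

(a) $E\Psi(\mu W^*)\le2^{d/2}e^{n\mu^2/2}$,

(b) $E\Psi(\mu W)\le(1+3\mu^3)^nE\Psi(\mu W^*)$.

For (a), define on $\mathbf R^d\times\mathbf T$ the process
$$Y(t,\theta)=\sqrt2\,\mu\sum_{j=1}^na(X_j)\cos(\langle t,X_j\rangle+\theta+\varphi_j).$$
Comparison of power series gives $Ee^{b\cos\varphi_1}\le e^{b^2/4}$ for real $b$. Conditioning on the sample, we get $Ee^{Y(u)}\le e^{n\mu^2/2}$ at every point $u$.

For $u=(t,\theta)$ and $v=(w,\psi)$, the addition formula gives
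$$Y(v+u)+Y(v-u)=2\mu\sum_{j=1}^n\sqrt2\cos(\langle w,X_j\rangle+\psi+\varphi_j)\,f_{X_j}(u).$$
Given the sample, the phases $\langle w,X_j\rangle+\psi+\varphi_j$ are independent and uniform. Hence for each fixed $v$ the right side, as a process in $u$, has the distribution of $2\mu W^*$. Averaging over $v$ and using the concavity of the square root, we obtain
$$E\Psi(\mu W^*)=E\int\Big(\int e^{Y(v+u)+Y(v-u)}d\rho(u)\Big)^{1/2}d\rho(v)\le E\Big(\iint e^{Y(v+u)}e^{Y(v-u)}d\rho(u)\,d\rho(v)\Big)^{1/2}.$$

Let $\rho'$ be the uniform probability measure on $2B\times\mathbf T$. The map $(\theta,\psi)\mapsto(\psi+\theta,\psi-\theta)$ preserves Haar measure on $\mathbf T^2$. The map $(t,w)\mapsto(w+t,w-t)$ sends $B\times B$ injectively into $2B\times2B$, with Jacobian $2^d$ in absolute value. So the image of $\rho\otimes\rho$ under $(u,v)\mapsto(v+u,v-u)$ is at most $2^d\rho'\otimes\rho'$. The double integral is thus at most $2^d(\int e^Yd\rho')^2$, and
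$$E\Psi(\mu W^*)\le2^{d/2}\,E\int e^Yd\rho'\le2^{d/2}e^{n\mu^2/2}.$$

For (b), let $\Gamma$ be any probability measure on $B\times\mathbf T$, and write $\Gamma h=\int h\,d\Gamma$. For a bounded real function $h$ put $y(s)=(\Gamma e^{2sh})^{1/2}$. Let $m_k$ be the $k$th moment of $h$ under the probability measure $\Gamma_s$ proportional to $e^{2sh}\Gamma$. Then
$$y'=m_1y,\qquad y''=(2m_2-m_1^2)y,\qquad y'''=(4m_3-6m_1m_2+3m_1^3)y.$$
The last bracket equals $\Gamma_s\big(h(2h-\tfrac32m_1)^2\big)+\tfrac34m_1^3$, so its modulus is at most $\|h\|_\infty(4m_2-3m_1^2)$. It follows that $|y'''|\le2\|h\|_\infty y''$, and hence for $s\ge0$,
$$e^{-2s\|h\|_\infty}y''(0)\le y''(s)\le e^{2s\|h\|_\infty}y''(0).\tag{4}$$
Here $y''(0)=2Q(h)$, where $Q(h)=\Gamma h^2-\frac12(\Gamma h)^2$ is a nonnegative quadratic form.

Apply this to $h=\mu(f_{X_j}-Ef_{X_j})$ and to $h^*=\mu\xi_jf_{X_j}$, which are bounded by $2\mu$ and $\sqrt2\mu$ respectively. For $0\le s\le1$ and $\mu\le1/6$ we have $e^{4\mu s}\le1+6\mu s$ and $e^{-2\sqrt2\mu s}\ge1-3\mu s$. By (4) and the formula $y(1)=1+y'(0)+\int_0^1(1-s)y''(s)\,ds$,
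$$(\Gamma e^{2h})^{1/2}\le1+\Gamma h+(1+2\mu)Q(h),\qquad(\Gamma e^{2h^*})^{1/2}\ge1+\Gamma h^*+(1-\mu)Q(h^*).$$
Both $h$ and $h^*$ have mean zero. Since $Q$ is nonnegative and $E\xi_j^2=1$,
$$EQ(h)\le\mu^2EQ(f_{X_j})=EQ(h^*)\le\mu^2.$$
Therefore
$$E(\Gamma e^{2h})^{1/2}\le(1+3\mu^3)\,E(\Gamma e^{2h^*})^{1/2}.\tag{5}$$

Now replace the summands of $\mu W$ by those of $\mu W^*$, one at a time. At the $j$th step the sum $U$ of the other $n-1$ terms is independent of $(X_j,\varphi_j)$. With $\Gamma$ proportional to $e^{2U}\rho$ we have $\Psi(U+h)=\Psi(U)(\Gamma e^{2h})^{1/2}$, and likewise for $h^*$. Applying (5) conditionally on $U$ at each step gives (b). The Proposition and Theorem 1 are proved.

**Theorem 2.** Fix $0<\eta\le1/10$, and choose $R$ so that $P\{|X_1|>R\}\le\eta^2$. Let $N$ run through the integers $\lceil(1+\eta)^l\rceil\ge16$, and let $T$ run through $1,2,4,\dots$. Put
$$L=d\log T+2\log\log N,\qquad\beta=\sqrt{L/N}.$$
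We consider only pairs $(N,T)$ with $\beta\le1/100$.

Apply (3) with $n=N$ and $z=(1+\eta+4\beta)\sqrt L$. Then
$$\frac{z^2}2-\frac{3z^3}{\sqrt N}\ge\frac L2(1+2\eta+8\beta)(1-7\beta)\ge(1+\eta)\frac L2.$$
With constants $K,K'$ depending only on $d,R,\eta$, the right side of (3) is therefore at most
$$KL^{(d+1)/4}T^{d/2}e^{-(1+\eta)L/2}\le K'T^{-d\eta/4}(\log N)^{-1-\eta/2}.$$
This is summable over all our pairs. By the Borel–Cantelli lemma, almost surely for all large $N$ and all $T$ considered,
$$\max_{k\le N}\sup_{|t|\le T}|S_k^R(t)|\le(1+\eta)\sqrt{NL}+4L.\tag{6}$$

For the remaining part of the sum, fix $s\in\mathbf R^d$ and put
$$V_k=\sup_{|t-s|\le1}\big|k(C_k(t)-C(t))-S_k^R(t)\big|.$$
Let $\varepsilon_j$ be independent random signs, independent of the sample. We use symmetrization and the contraction principle [13, Lemma 6.3 and Theorem 4.4]. The latter is applied to the real and imaginary parts of the multipliers $e^{i\langle s,X_j\rangle}\chi(|X_j|>R)$. This gives
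$$EV_N\le4E\sup_{|h|\le1}\Big|\sum_{j=1}^N\varepsilon_je^{i\langle h,X_j\rangle}\Big|\le8N\,E\Delta_N(1)+4\sqrt N.\tag{7}$$

Bousquet's inequality [2, Theorem 12.5] states the following. If $Z=\sup_f\sum_{j\le N}f(X_j)$ over a countable class of functions with $f\le1$, $Ef(X_1)=0$ and $Ef^2(X_1)\le\sigma^2$, then for $\lambda\ge0$,
$$\log Ee^{\lambda(Z-EZ)}\le(N\sigma^2+2EZ)(e^\lambda-\lambda-1).$$
By continuity in $t$ and in the phase, it applies to $Z=V_N/2$ with $\sigma^2=\eta^2/4$. For $0<\lambda\le1$ we obtain $\log Ee^{\lambda Z}\le3\lambda EZ+\lambda^2N\eta^2/4$. Doob's inequality now shows that, outside an event of probability $e^{-2L}$,
$$\max_{k\le N}V_k\le3EV_N+\frac{\lambda N\eta^2}2+\frac{4L}\lambda.$$
With $\lambda=\min(1,\beta/\eta)$, the right side is at most $3EV_N+5\eta\sqrt{NL}+4L$.

The ball $|t|\le T$ is covered by at most $(3T)^d$ unit balls, and $(3T)^de^{-2L}=3^dT^{-d}(\log N)^{-4}$ is summable over our pairs. Combining this with (6) and (7), we get, almost surely for all large $N$ and all $T$ considered,
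$$\max_{k\le N}k\Delta_k(T)\le(1+7\eta)\sqrt{NL}+8L+24N\,E\Delta_N(1).\tag{8}$$

Finally, let $n$ be large, let $T'\ge1$ be arbitrary, and write $b=b_n(T')$. Take the least $N\ge n$ and the least $T\ge T'$ in our sequences. For large $n$, uniformly in $T'$,
$$N\le(1+2\eta)n,\qquad L\le(1+2\eta)nb^2.$$
Also $E\Delta_N(1)\le E\Delta_n(1)$, because $C_N$ is the average of the empirical characteristic functions of all subsamples of size $n$. If $b\le1/200$, then $\beta\le1/100$, and (8) gives
$$\Delta_n(T')\le(1+7\eta)(1+2\eta)b+10b^2+29E\Delta_n(1).$$
If $b>1/200$, then $\Delta_n(T')\le2\le80000\,b^2$. Since $\eta$ is arbitrary, Theorem 2 follows.

**Theorem 3.** The lower bounds here and in Theorem 4 come from one construction. Call a distribution on $[0,1)^d$ *dyadic of order $g$* if it has a density that is constant on each dyadic cube of side $2^{-g}$. Call $t$ *$g$-admissible* if $t=2^{g+1}\pi k$, where $k\in\mathbf Z^d$ and $k_1$ is odd and positive. For fixed $g$, the ball $|t|\le T$ contains $T^{d+o(1)}$ such points. We write $C^G$ for the characteristic function of a distribution $G$.

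**Lemma.** *For each $\eta\in(0,1)$ there is a $c(\eta)>0$ with the following property. Fix a dyadic distribution $H$ of order $g$. Let $\mathcal K$ be a set of $M$ $g$-admissible points, and let $n,M\to\infty$ subject to $\log M\le c(\eta)n$. Then there are a random dyadic distribution $G$, a sample of size $n$ from $G$, a $\sigma$-field $\mathcal D$ for which the sample is measurable, and $\mathcal D$-measurable real numbers $c_t$, $t\in\mathcal K$, such that:*

(a) *$\int\phi\,dG^{\otimes m}\to\int\phi\,dH^{\otimes m}$ in probability, for each fixed $m$ and each bounded Borel function $\phi$;*

(b) *the minimum of*
$$P\Big\{\max_{t\in\mathcal K'}\sigma\big(\operatorname{Re}C^G(t)-c_t\big)\ge(1-\eta)\sqrt{\frac{\log M}n}\ \Big|\ \mathcal D\Big\}$$
*over $\sigma=\pm1$ and over all $\mathcal K'\subset\mathcal K$ with $|\mathcal K'|\ge M/2$ tends to $1$ in probability.*

We postpone its proof. Write
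$$L=d\log T_n,\qquad x=\log(1/\delta_n),\qquad b=\sqrt{(L+2x)/n}.$$
Apply Theorem 1 with $R=\sqrt d$ and $z^2=(1+\eta)(L+2x)$. Since $z\to\infty$ and $z=o(\sqrt n)$, the bound is at most $T_n^{d/2}\exp(-(1+o(1))z^2/2)$. This is less than $\delta_n$ for large $n$. Hence $r_n\le r_n^*\le(1+o(1))b$.

For the lower bound we may pass to a subsequence along which $L/(L+2x)\to p\in[0,1]$. If $p<1$, then $x\to\infty$. Fix a small $\eta>0$ and put
$$n_1=\lceil(p+\eta)n\rceil,\qquad n_2=\lceil(1-p+\eta)n\rceil.$$
Set $\varepsilon=(1-\eta)\sqrt{2x/n_2}$ if $p<1$, and $\varepsilon=0$ if $p=1$.

Take $G$ from the Lemma, with sample size $n_1$, with $H$ uniform, and with $\mathcal K$ the set of all $0$-admissible points in $|t|\le T_n$. Thus $\log M\sim L$. Independently choose a fair sign $\omega$. Let $G'$ give mass $(1+\omega\varepsilon)/2$ to the origin and mass $(1-\omega\varepsilon)/2$ to $(1/2,0,\dots,0)$. The random distribution $F=pG+(1-p)G'$ belongs to $\mathcal F$, and
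$$C(t)=pC^G(t)+(1-p)\omega\varepsilon,\qquad t\in\mathcal K.$$

A sample of size $n$ from $F$ can be assembled from samples from $G$ and $G'$ by $n$ independent coin tosses. By Hoeffding's inequality, $n_1$ observations from $G$ and $n_2$ from $G'$ suffice, except on an event of probability at most $2e^{-2\eta^2n}=o(\delta_n)$. At this cost we may assume that $\widehat C_n$ is measurable with respect to the $\sigma$-field $\mathcal D'$ generated by $\mathcal D$, the coins and the $n_2$ observations from $G'$.

Given $\mathcal D'$, the objects $G$ and $\omega$ are independent, and $G$ has the same conditional law as it has given $\mathcal D$. There are a $\mathcal D'$-measurable sign $\sigma$ and set $\mathcal K'$, with $|\mathcal K'|\ge M/2$, such that
$$\sigma\big(\operatorname{Re}\widehat C_n(t)-pc_t\big)\le0,\qquad t\in\mathcal K'.$$
If $\omega=\sigma$ and the event in (b) occurs, then
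$$\widehat\Delta_n(T_n)\ge r:=p(1-\eta)\sqrt{\frac{\log M}{n_1}}+(1-p)\varepsilon.$$

Let $P_\pm$ be the laws of the sample from $G'$ when $\omega=\pm1$. The smaller of the two posterior probabilities of $\omega$ is independent of $\mathcal D$, and its mean is $\frac12\sum\min(P_+,P_-)$. By (b),
$$P\{\widehat\Delta_n(T_n)\ge r\}\ge\Big(\frac12-o(1)\Big)\sum\min(P_+,P_-)-o(\delta_n).\tag{9}$$
If $S$ is a sum of $n_2$ independent fair signs, then $E|S|\le\sqrt{n_2}$, and Jensen's inequality gives
$$\sum\min(P_+,P_-)=(1-\varepsilon^2)^{n_2/2}Ee^{-|S|\operatorname{artanh}\varepsilon}\ge(1-\varepsilon^2)^{n_2/2}e^{-\sqrt{n_2}\operatorname{artanh}\varepsilon}.$$
The last expression is $1$ if $p=1$, and it is $\exp(-(1-\eta)^2x+o(x))$ if $p<1$. In either case the right side of (9) exceeds $\delta_n$ for large $n$, uniformly over estimators. Hence every estimator fails for some realization of $F$, and $r_n\ge r$. Finally,
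$$\frac rb\to(1-\eta)\Big(p\sqrt{\frac p{p+\eta}}+(1-p)\sqrt{\frac{1-p}{1-p+\eta}}\Big),$$
and this limit tends to $1$ as $\eta\downarrow0$. Theorem 3 follows.

We now prove the Lemma. Let $\kappa>0$ be small in terms of $\eta$. Choose $\alpha$ so large that
$$v:=\frac2{(2\alpha+1)(\alpha+2)}\quad\text{satisfies}\quad v\alpha^2\ge1-\kappa,$$
and put $N=\lceil n/\alpha^2\rceil$. The constant $c=c(\eta)$ will be small in terms of $\kappa$ and $\alpha$. Note that $\log M\le c\alpha^2N$.

Let $\tau$ reverse the $(g+1)$st binary digit of the first coordinate of a point of $[0,1)^d$. It preserves $H$. For $t,t'\in\mathcal K$,
$$\cos\langle t,\tau x\rangle=-\cos\langle t,x\rangle,\qquad\int\cos\langle t,x\rangle\cos\langle t',x\rangle\,dH(x)=\tfrac12\chi(t=t').\tag{10}$$
Choose $g'>g$ so large that $\sqrt d\,2^{-g'}|t|\le1/n$ on $\mathcal K$. Let $U_x$ be the uniform distribution on the dyadic cube of side $2^{-g'}$ that contains $x$.

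Take independent $x_1,\dots,x_N,\vartheta_1,\dots,\vartheta_N$, where $x_i$ has law $H$ and $(1+\vartheta_i)/2$ has the beta law with parameters $(\alpha,\alpha)$. Define
$$G=\frac1N\sum_{i=1}^NG_i,\qquad G_i=\frac{1+\vartheta_i}2U_{x_i}+\frac{1-\vartheta_i}2U_{\tau x_i}.$$
Then $G$ is dyadic of order $g'$, and the $G_i$ are independent with mean $H$. Expanding $G^{\otimes m}$ shows that the mean of $\int\phi\,dG^{\otimes m}$ differs from $\int\phi\,dH^{\otimes m}$ by $O(1/N)$. Changing one $G_i$ changes the integral by $O(1/N)$, so its variance is $O(1/N)$ by the Efron–Stein inequality [2, Theorem 3.1]. This proves (a).

Generate each observation by choosing an index $i$ uniformly, then a sign with probabilities $(1\pm\vartheta_i)/2$, and then a point from $U_{x_i}$ or $U_{\tau x_i}$ accordingly. Let $\mathcal D$ be generated by the $x_i$ and by all the indices, signs and observations. Given $\mathcal D$, the $\vartheta_i$ are independent. Put
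$$\zeta_i=\vartheta_i-E(\vartheta_i\mid\mathcal D),\qquad v_i=E(\zeta_i^2\mid\mathcal D)\le1,$$
$$Z_t=\sum_{i=1}^N\zeta_i\cos\langle t,x_i\rangle,\qquad c_t=\frac1N\sum_{i=1}^NE(\vartheta_i\mid\mathcal D)\cos\langle t,x_i\rangle.$$
By (10) and the choice of $g'$,
$$|\operatorname{Re}C^G(t)-c_t-Z_t/N|\le1/n,\qquad t\in\mathcal K.\tag{11}$$

The $v_i$ depend only on the indices and signs, so they are independent of the $x_i$. Given the indices, the $v_i$ are independent of each other. If the index $i$ was chosen $k_i$ times, the usual beta-binomial calculation shows that the conditional mean of $v_i$ is
$$\frac{2\alpha}{(2\alpha+1)(2\alpha+k_i)}.$$
This is convex and decreasing in $k_i$, and $N^{-1}\sum k_i\le\alpha^2$. So the average of these means is at least $v$. By Chebyshev's inequality, $\sum v_i\ge(1-\kappa)Nv$ with probability tending to $1$.

For $t\ne t'$, the variables $(\cos\langle t,x_i\rangle-\cos\langle t',x_i\rangle)^2$ lie in $[0,4]$ and have mean $1$, by (10). Hoeffding's inequality, applied conditionally on the $v_i$, now shows that
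$$E\big((Z_t-Z_{t'})^2\mid\mathcal D\big)\ge(1-2\kappa)Nv\qquad\text{for all distinct }t,t'\in\mathcal K,\tag{12}$$
except with probability $o(1)+M^2\exp(-N\kappa^2v^2/8)$. This tends to zero if $c$ is small.

From now on we condition on $\mathcal D$ and assume (12). Fix $\sigma$ and $\mathcal K'$; all estimates will be uniform in them. Let $Z_t^*$ be obtained from $Z_t$ by replacing the $\zeta_i$ with independent centred normal variables $\zeta_i^*$ of variances $v_i$. Compare $\sigma Z_t^*$ with independent normal variables of variance $(1-2\kappa)Nv/2$. The Sudakov–Fernique inequality [13, Theorem 3.15] gives, for large $M$,
$$E\max_{\mathcal K'}\sigma Z_t^*\ge(1-2\kappa)\sqrt{Nv\log M}.$$

For $s>0$, the function $s^{-1}\log\sum_{t\in\mathcal K'}e^{sz_t}$ lies between $\max z_t$ and $\max z_t+s^{-1}\log M$. Its third derivative in any direction with coordinates in $[-1,1]$ is at most $2s^2$ in modulus. Also $E|\zeta_i|^3\le2$ and $E|\zeta_i^*|^3\le2$. Replacing $\zeta_i$ by $\zeta_i^*$ one at a time and using Taylor's formula, we find
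$$E\max_{\mathcal K'}\sigma Z_t\ge E\max_{\mathcal K'}\sigma Z_t^*-\frac{\log M}s-2Ns^2.$$
With $s=(\log M/N)^{1/3}$, the loss is at most $3(c\alpha^2)^{1/6}\sqrt{N\log M}$. For small $c$ this is at most $\kappa\sqrt{Nv\log M}$.

By the Efron–Stein inequality, the variance of $\max_{\mathcal K'}\sigma Z_t$ is at most $\sum v_i\le N$. Therefore
$$\max_{\mathcal K'}\sigma Z_t\ge(1-4\kappa)\sqrt{Nv\log M}$$
with conditional probability at least $1-1/(\kappa^2v\log M)$. Since $v/N\ge(1-2\kappa)/n$ for large $n$, assertion (b) follows from (11) when $\kappa$ is small enough. The Lemma is proved.

**Theorem 4.** Choose $\eta(\gamma)\in(0,1)$ tending to zero so slowly as $\gamma\downarrow0$ that $\gamma\le c(\eta(\gamma))$ for small $\gamma$. Define
$$\ell(\gamma)=(1-\eta(\gamma))\sqrt{\min\{\gamma,c(\eta(\gamma))\}}.$$
In case (i) let $\eta_j=1/(j+1)$. In case (ii) let $\eta_j=\eta(\gamma)$, and restrict $n$ to a sequence along which $d\log T_n/n\to\gamma$.

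Starting from the uniform distribution $F_0$, we construct dyadic distributions $F_j$, increasing integers $n_j$, finite sets $\mathcal K_j\subset\{|t|\le T_{n_j}\}$, numbers $s_j>0$ and compact sets $K_j\subset(\mathbf R^d)^{n_j}$. They will satisfy
$$\max_{t\in\mathcal K_j}|\widehat C_{n_j}(t)-C^{F_j}(t)|\ge s_j\quad\text{for every sample in }K_j,\tag{13}$$
and, for all $i\le j$,
$$F_j^{\otimes n_i}(K_i)>1-2^{-i},\qquad\max_{t\in\mathcal K_i}|C^{F_j}(t)-C^{F_i}(t)|<s_i/i.\tag{14}$$

Suppose that $F_{j-1}$ has been constructed and has order $g$. Apply the Lemma with $H=F_{j-1}$ and $\eta=\eta_j$. Let $\mathcal K$ consist of as many $g$-admissible points of $|t|\le T_n$ as the restriction $\log M\le c(\eta_j)n$ permits. Then
$$\log M\sim\min\{d\log T_n,\,c(\eta_j)n\}.$$
Put $s=(1-\eta_j)\sqrt{\log M/n}$. In (b), choose $\sigma$ and $\mathcal K'$ so that $\sigma(\operatorname{Re}\widehat C_n(t)-c_t)\le0$ on $\mathcal K'$. This gives
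$$P\Big\{\max_{t\in\mathcal K}|\widehat C_n(t)-C^G(t)|\ge s\Big\}\to1.$$
By Markov's inequality, with probability tending to $1$ the conditional probability of this event given $G$ exceeds $1-2^{-j}$. By (a), with probability tending to $1$ the distribution $G$ also satisfies the finitely many strict inequalities (14) with $i<j$, since $F_{j-1}$ satisfies them.

Fix a large $n=n_j$ and a realization $G=F_j$ with both properties, and put $\mathcal K_j=\mathcal K$ and $s_j=s$. Inner regularity provides a compact set $K_j$ satisfying (13) and $F_j^{\otimes n_j}(K_j)>1-2^{-j}$. This completes the induction. Taking each $n_j$ large enough, we can also arrange that
$$s_j\sim\sqrt{d\log T_{n_j}/n_j}\ \text{ in case (i)},\qquad s_j\to\ell(\gamma)\ \text{ in case (ii)}.$$

Let $F\in\mathcal F$ be a weak limit point of the $F_j$, with characteristic function $C$. The sets $K_i$ are closed, so (14) yields
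$$F^{\otimes n_i}(K_i)\ge1-2^{-i},\qquad\max_{t\in\mathcal K_i}|C(t)-C^{F_i}(t)|\le s_i/i$$
for every $i$. Together with (13), this shows that under $F$,
$$P\{\widehat\Delta_{n_i}(T_{n_i})<(1-1/i)s_i\}\le2^{-i}.$$
Both assertions of the theorem now follow from the Borel–Cantelli lemma.
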